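# Optimal Coresets for Discrete Integration, and Clustering Below the $2^k$ Barrier

Claude

*Autonomous unpublished manuscript*

> "Great fleas have little fleas upon their backs to bite 'em, and little fleas have lesser fleas, and so *ad infinitum*."
>
> – A Budget of Paradoxes, Augustus De Morgan

**Abstract**

Har-Peled showed that $n$ points on the real line have an $\varepsilon$-coreset of size $O((\varepsilon^{-1}\log n)^{k+1})$ for $k$ weighted centers or $k$ lines, and that size $2^k$ is sometimes necessary. We prove that for $k\ge2$ the optimal size is $\Theta\big((2^k/\varepsilon)\log(1+\varepsilon n/2^k)\big)$, with absolute constants.

We then show that the factor $2^k$ is needed only for inputs of enormous spread, and we determine the optimal size as a function of $k$, $\varepsilon$ and the spread, up to polylogarithmic factors. For integers with $O(\log n)$ bits, size $n^{o(1)}/\varepsilon$ suffices for every $k=n^{o(1)}$. As an application, we get coresets of size subexponential in $k$ for $k$-line median clustering of sets of bounded spread in any dimension.

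## 1 Introduction

We consider the following problem of Har-Peled [Har06] and Feldman, Fiat and Sharir [FFS06].

**Problem 1.1** Let $P$ be a set of $n$ real numbers, and let $\mathcal F_{kwc}$ consist of the functions $f(x)=\min_{i\le k}\omega_i|x-c_i|$, where $c_i\in\mathbb R$ and $\omega_i>0$. An *$\varepsilon$-coreset* is a subset $\mathcal S\subseteq P$ with positive weights $w(\cdot)$, such that

$$\forall f\in\mathcal F_{kwc},\qquad |f(\mathcal S)-f(P)|\le\varepsilon f(P),$$

where $f(P)=\sum_{p\in P}f(p)$ and $f(\mathcal S)=\sum_{p\in\mathcal S}w(p)f(p)$. How small can $\mathcal S$ be?

The problem arises in clustering by lines. Restricted to a fixed line, the distance to the nearest of $k$ lines has the form $\min_{i\le k}\sqrt{\gamma_i^2+\omega_i^2(x-c_i)^2}$ with $0\le\omega_i\le1$. These functions form the family $\mathcal F_{k\text{-lines}}$. For both families, Har-Peled improved on [FFS06] with a coreset of size $O((\varepsilon^{-1}\log n)^{k+1})$. He also proved the lower bound $\Omega(\max[(k/\varepsilon)\log(n/k),2^k])$. He asked to narrow the gap, and asked what can be done for $k=\Omega(\log n)$, where the lower bound rules out small coresets.

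Later work used sensitivity sampling [LS10, FL11, BFL+16]. Feldman and Schulman [FS12] handled weighted centers beyond one dimension, at the price of a factor $(\log n)^{O(k)}$. Varadarajan and Xiao [VX12a, VX12b] proved that the total sensitivity of $k$-line clustering is $O(\log n)$ for fixed $k$. The best published sizes that we know of are $k^{O(k)}\varepsilon^{-2}\log n$, up to lower-order logarithms; see [FSS20, Section 6.4]. Bounded coordinates have been used to obtain coresets for clustering by flats [EV05, VX12a, TWZ+22], but those bounds are also at least exponential in $k$.

We prove the following, for $k\ge2$ and $\varepsilon\le1/4$.

**(A) Arbitrary sets.** For both families, the worst-case optimal size is
$$\Theta\Big(\frac{2^k}{\varepsilon}\log\Big(1+\frac{\varepsilon n}{2^k}\Big)\Big),$$
and such a coreset can be computed deterministically in $O(n\log n)$ time (Theorems 5.1 and 5.2).

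**(B) Bounded spread.** The *spread* of a set is the ratio between its largest and smallest nonzero distances. For $X\ge1$ define
$$\Lambda(k,X)=\max\Big\{q_1q_2\cdots q_m\ \Big|\ \sum_{i}(q_i-1)\le k,\ \ \prod_i q_i^{\,i}\le X\Big\},\tag{1}$$
where the maximum is over all finite sequences of positive integers. For sets of spread at most $\Delta$, where $\Delta\ge k/\varepsilon$, the worst-case optimal size is
$$\frac k\varepsilon\,\Lambda\Big(k,\frac{\varepsilon\Delta}{k}\Big),$$
up to a fixed power of $\log\Delta$ (Theorems 5.3 and 5.4). The function $\Lambda(k,X)$ equals $2^k$ until $k$ reaches about $\sqrt{2\log X}$, and it never exceeds $2^{\sqrt{2\log X\log(k+1)}}$. For example, if $\Delta=n^{O(1)}$ and $k=\log n$, the size is $2^{O(\sqrt{\log n\log\log n})}/\varepsilon$. The earlier bounds give nothing below $n$ in this case.

**(C) Higher dimensions.** In $\mathbb R^d$, both $k$-line median and clustering by $k$ weighted centers have coresets of size $dk^2\varepsilon^{-2}\Lambda(k,\Delta)$, up to polylogarithmic factors (Theorem 6.2).

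As in [Har06], our coresets on the line replace chunks of consecutive points by single representatives. The difficulty is deciding which points may go into large chunks. For (A), we find $O(2^k)$ points whose cost bounds the *total variation* of every function of the family. This strengthens the covering certificates of Agarwal, Procopiuc and Varadarajan [APV05], which bound the maximum. We then peel off such sets repeatedly, as in [AHY08, VX12a]. For (B), we show that a large set of sensitive points contains a subset of much smaller diameter, and that losing a factor $q$ in cardinality while passing to this subset uses up $q-1$ centers. Iterating gives Eq. (1).

Section 2 gives the definitions and estimates $\Lambda$. Section 3 has two elementary tools, and Section 4 has the two structural results. Section 5 proves (A) and (B), Section 6 proves (C), and Section 7 lists open problems.

## 2 Preliminaries

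Logarithms are in base two, and $0<\varepsilon\le1/4$ throughout. Implicit constants are absolute unless stated otherwise. Coresets for other families are defined as in Problem 1.1. The symmetric definition of [Har06] differs from ours by at most a factor of two in $\varepsilon$.

**Definition 2.1 (Valleys.)** Let $(\mathcal M,\mathsf d)$ be a metric space, by default the real line. A *valley* with center $c\in\mathcal M$ is a function $g(x)=\phi(\mathsf d(x,c))$, where $\phi\ge0$ is nondecreasing and $\phi(\lambda r)\le\lambda\phi(r)$ for all $\lambda\ge1$ and $r\ge0$. The family $\mathcal V_k$ consists of the pointwise minima of $k$ valleys.

Both $\mathcal F_{kwc}$ and $\mathcal F_{k\text{-lines}}$ are contained in $\mathcal V_k$. Also, every function of $\mathcal F_{kwc}$ is a positive multiple of a function of $\mathcal F_{k\text{-lines}}$. We therefore prove upper bounds for $\mathcal V_k$ and lower bounds for $\mathcal F_{kwc}$. Centers may repeat, so using fewer than $k$ is allowed.

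A sequence is *admissible* if it satisfies the two constraints of Eq. (1). The empty sequence is admissible, and deleting entries equal to $1$ preserves admissibility. We have $1\le\Lambda(k,X)\le X$.

**Lemma 2.2** *Write $\Lambda=\Lambda(k,X)$ and $\lambda=\log X$.*

*(i) $\Lambda\le2^k$, with equality if and only if $\lambda\ge k(k+1)/2$.*

*(ii) $\log\Lambda\le\sqrt{2\lambda\log(k+1)}$.*

*(iii) If $\lambda>0$ and $\kappa=\log(k/\sqrt\lambda)\ge2$, then*
$$\sqrt{2\kappa\lambda}-\sqrt\lambda-2\kappa\ \le\ \log\Lambda\ \le\ \sqrt{2\kappa\lambda}+2\sqrt\lambda.$$

*(iv) If $m\ge1$ is an integer and $k^{m(m-1)/2}\le X<k^{m(m+1)/2}$, then $\Lambda=\Theta(X^{1/m}k^{(m-1)/2})$, with constants depending only on $m$.*

*Proof:* (i) We have $q\le2^{q-1}$, with equality only for $q\in\{1,2\}$. So $\Lambda\le 2^k$, with equality exactly when the sequence of $k$ twos is admissible.

(ii) If $0\le a_i\le b$ and $\sum_i ia_i\le\lambda$, then
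$$\Big(\sum_ia_i\Big)^2\le2\sum_ia_i\sum_{j\le i}a_j\le2b\lambda.\tag{2}$$
Take $a_i=\log q_i$ and $b=\log(k+1)$.

(iii) Put $R=2^\kappa$ and apply Eq. (2) to $a_i=\min(\log q_i,\kappa)$. The part omitted is
$$\sum_{q_i>R}\log(q_i/R)\le\sum_{q_i>R}q_i/R\le2k/R=2\sqrt\lambda.$$
For the lower bound, take $\max(0,\lfloor\sqrt{2\lambda/\kappa}\rfloor-1)$ entries equal to $\lfloor R\rfloor$. This sequence is admissible, and the logarithm of its product is at least $(\sqrt{2\lambda/\kappa}-2)(\kappa-1)$.

(iv) An admissible sequence of any length satisfies
$$\Big(\prod_iq_i\Big)^m\le\prod_iq_i^{\,i}\cdot\prod_{i<m}q_i^{\,m-i}\le X(k+1)^{m(m-1)/2}.$$
Conversely, let $Y=X^{1/m}k^{-(m-1)/2}\in[1,k)$. Take $q_1=\dots=q_{m-1}=\lceil k/m\rceil$ and $q_m=\lceil\lfloor Y\rfloor/m\rceil$. This sequence is admissible and has product at least $k^{m-1}Y/(2m^m)$. ■

## 3 Basic tools for integration

### 3.1 Functions of small variation

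For $Q=\{x_1<x_2<\cdots\}$, let $\operatorname{var}(f,Q)=\sum_i|f(x_{i+1})-f(x_i)|$. This quantity does not increase when points are removed from $Q$.

To *$t$-thin* $Q$, cut it into $\lceil|Q|/t\rceil$ chunks of at most $t$ consecutive points. Then keep one point of each chunk, weighted by the size of the chunk.

**Lemma 3.1** *Let $f\in\mathcal V_k$.*

*(i) If $\mathcal S$ is a $t$-thinning of $Q$, then $|f(\mathcal S)-f(Q)|\le(t-1)\operatorname{var}(f,Q)$.*

*(ii) $\operatorname{var}(f,Q)\le2\int_0^\infty r(u)\,du$, where $r(u)$ is the number of maximal runs of consecutive points of $Q$ on which $f>u$.*

*(iii) $\operatorname{var}(f,Q)\le2k\max_Qf$.*

*Proof:* Each discarded point differs in value from its representative by at most the variation on its chunk. This gives (i).

The variation equals $\int_0^\infty\nu(u)\,du$, where $\nu(u)$ counts the consecutive pairs with exactly one value above $u$. Since $\nu(u)\le2r(u)$, we get (ii). The set $\{f\le u\}$ is a union of at most $k$ intervals, so $\nu(u)\le2k$. As $\nu(u)=0$ for $u\ge\max_Qf$, we get (iii). ■

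### 3.2 Sheltered points

Here $P$ may lie in any metric space $\mathcal M$.

**Definition 3.2 (Shelter.)** For $p\in P$ and a finite set $C\subseteq\mathcal M\setminus\{p\}$, let
$$\rho_{p,C}(x)=\min\Big(1,\ \min_{c\in C}\frac{\mathsf d(x,c)}{\mathsf d(p,c)}\Big).$$
The *shelter* of $p$ is $\tau(p)=\inf_{|C|\le k}\sum_{x\in P}\rho_{p,C}(x)$. It lies in $[1,n]$.

**Lemma 3.3** *For every $f\in\mathcal V_k$ and $p\in P$, we have $f(p)\le f(P)/\tau(p)$.*

*Proof:* Let $C$ be the set of centers of $f$ other than $p$, and let $g$ be one of the valleys of $f$, with center $c$. If $\mathsf d(x,c)\ge\mathsf d(p,c)$, then $g(x)\ge g(p)$. Otherwise $c\in C$ and $g(x)\ge g(p)\,\mathsf d(x,c)/\mathsf d(p,c)$. Hence $f(x)\ge f(p)\rho_{p,C}(x)$. Sum over $x\in P$. ■

**Remark 3.4** On the line, $\tau(p)$ can be computed in polynomial time. For $x\ne p$ put $\hat x=1/(x-p)$. Then $|x-c|/|p-c|=|x-p|\cdot|\hat x-\hat c|$ and $1=|x-p|\cdot|\hat x-0|$. So $\tau(p)-1$ is the optimum of a one-dimensional $k$-median instance, with weighted points and one additional center fixed at $0$. The usual dynamic program solves it.

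## 4 Partitioning schemes

We partition $P$ in two ways: into guard sets, and into classes of similar shelter. This section bounds the sizes of the parts.

### 4.1 Guard sets

**Lemma 4.1** *Every finite nonempty $Q\subseteq\mathbb R$ has a subset $H$, its* guard set*, such that $|H|\le2^{k+5}$ and $\operatorname{var}(f,Q)\le24f(H)$ for all $f\in\mathcal V_k$.*

*Proof:* **Construction.** Let $K=k+4$. Build a binary tree with root $Q$. A node $A$ of depth less than $K$ with $|A|\ge2$ is split at $(\min A+\max A)/2$ into two nonempty children, with ties going left. Let $H$ consist of the minimum and maximum of every leaf. Then $|H|\le2^{K+1}$, and $H$ contains the minimum and maximum of every node.

**Correctness.** Let $f=\min(g_1,\dots,g_k)$ and fix $u>0$. We claim that
$$|\{z\in H\mid f(z)>u/3\}|\ge r(u)/4.\tag{3}$$
Integrating over $u$ and using Lemma 3.1(ii) then proves the lemma.

Choose one point from each of the $r(u)$ runs. If at least half of the chosen points are in $H$, then Eq. (3) holds. Otherwise *mark* the $s>r(u)/2$ chosen points that are not in $H$. They lie in leaves of depth $K$, since shallower leaves are singletons.

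Walk down from the root, always entering a child that has a marked point. Call a step a *fork* if both children have marked points, and at a fork enter a child with the smaller number of them. We get a path $A_0\supset\dots\supset A_K$ with at most $\log s$ forks, and a marked point $p\in A_K$. For $0\le j<K$, let the *witness* $z_j$ be whichever of $\min A_j$ and $\max A_j$ is not in $A_{j+1}$. The witnesses are $K$ distinct points of $H$.

Consider the intervals $I_i=\{g_i\le u/3\}\subseteq J_i=\{g_i\le u\}$.

*Each $I_i$ contains at most one witness.* Suppose $z_j,z_l\in I_i$ with $j<l$. Both $p$ and $z_l$ are in $A_{j+1}$, so $|p-z_l|\le\operatorname{diam}(A_j)/2\le|z_j-z_l|$. If $c$ is the center of $g_i$, it follows that $|p-c|\le3\max(|z_j-c|,|z_l-c|)$. Thus $g_i(p)\le u$, contradicting $f(p)>u$.

*Many $I_i$ contain no witness.* The marked points cut the line into open *gaps*, of which $s-1$ are bounded. A bounded gap contains a point where $f\le u$, since its endpoints belong to different runs. No $J_i$ contains a marked point, so each bounded gap entirely contains some nonempty $J_i$.

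Now consider the witnesses of the form $z_j=\max A_j$. If $z_j$ and $z_l$, with $j<l$, are consecutive among them, then $z_l=\max A_{j+1}$. Hence $Q\cap(z_l,z_j]=A_j\setminus A_{j+1}$, and the two witnesses lie in the same gap unless step $j$ is a fork. The witnesses of the form $\min A_j$ behave symmetrically. So the witnesses occupy at most $2+\log s$ gaps, and at least $s-3-\log s$ of the intervals $I_i$ contain no witness.

The number of witnesses outside $\bigcup_iI_i$ is therefore at least
$$K-k+(s-3-\log s)=s+1-\log s\ge s/2.$$
This proves Eq. (3). ■

### 4.2 Exposed sets

We now bound the number of points of small shelter. Let $P$ be a set of $n$ points in a metric space $\mathcal M$. Put $\beta=1$ if $\mathcal M=\mathbb R$, and $\beta=4\log(2n)$ otherwise. The next lemma is standard. It uses shifted grids [HM85] and ball growing [Awe85].

**Lemma 4.2** *Let $Q\subseteq P$, $\ell>0$, $0<\eta\le1/6$ and $r=\eta\ell/\beta$. There are subsets of $Q$, called* clusters*, that have diameter at most $\ell$, are at distance more than $2r$ from each other, and together contain at least $(1-2\eta)|Q|$ points.*

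*Proof:* On the line, take a randomly shifted grid of spacing $\ell$, and discard the points within distance $r$ of a grid point. Some shift discards at most $2\eta|Q|$ points. Group the others by grid cell.

In general, pick a remaining point $x$, and let $B_i$ be the set of remaining points within distance $2ri$ of $x$. Take the least $i\ge0$ with $|B_{i+1}|\le(1+\eta)|B_i|$. Then $2^{\eta i}\le(1+\eta)^i\le n$, so $\operatorname{diam}B_i\le4ri\le\ell$. Make $B_i$ a cluster, discard $B_{i+1}\setminus B_i$, and repeat on the rest. ■

Fix $t\ge1$ and $0<\eta\le1/6$, and set
$$\theta=\frac{\eta}{2\beta},\qquad U=\frac{t}{\eta\theta}.$$

**Definition 4.3 ($j$-exposed set.)** A set $Q\subseteq P$ is *$j$-exposed* if for every $p\in Q$ there is a set $C\subseteq\mathcal M\setminus\{p\}$ of at most $j$ centers, such that $\sum_{x\in Q}\min(\theta,\rho_{p,C}(x))\le t$.

The truncation at $\theta$ lets us delete distant centers without changing the sum.

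**Lemma 4.4** *Let $Q$ be $j$-exposed, and suppose $|Q|\ge yU$ for a real $y\ge2$. Then there are an integer $q$ with $1\le q\le j$ and a $(j-q+1)$-exposed set $Q'\subseteq Q$, such that*
$$|Q'|\ge\frac{(1-3\eta)|Q|}{q}\qquad\text{and}\qquad\operatorname{diam}Q'\le\frac{\operatorname{diam}Q}{y}.$$

*Proof:* Let $D=\operatorname{diam}Q>0$, and apply Lemma 4.2 with $\ell=D/y$. Let $Q'$ be a largest cluster, and let $q=\lceil(1-3\eta)|Q|/|Q'|\rceil$. Both displayed inequalities hold.

Take any $p\in Q'$, with its set $C$ from Definition 4.3, and put $\alpha=\theta/y$. At most $t/\alpha=\eta yU\le\eta|Q|$ points $x\in Q$ have $\rho_{p,C}(x)>\alpha$. Every other $x\in Q$ has a center $c\in C$ with
$$\mathsf d(x,c)\le\alpha\,\mathsf d(p,c)\le\alpha\big(D+\mathsf d(x,c)\big),$$
and so $\mathsf d(x,c)\le2\alpha D=r$.

Thus at least $(1-3\eta)|Q|$ clustered points are within distance $r$ of $C$. They meet at least $q$ clusters, because $Q'$ is largest. A center is within distance $r$ of at most one cluster. Hence $q\le j$, and at least $q-1$ centers of $C$ are farther than $r$ from $Q'$. For such a center $c$ and any $x\in Q'$,
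$$\frac{\mathsf d(x,c)}{\mathsf d(p,c)}\ge\frac{\mathsf d(x,c)}{\mathsf d(x,c)+\ell}\ge\frac r{r+\ell}=\frac{\eta}{\eta+\beta}\ge\theta.$$
Deleting these centers leaves $\min(\theta,\rho_{p,C})$ unchanged on $Q'$. So $Q'$ is $(j-q+1)$-exposed. ■

**Theorem 4.5** *Let $P$ have spread at most $\Delta$, let $t\ge1$, and let $E_t=\{p\in P\mid\tau(p)<t\}$.*

*(a) If $\mathcal M=\mathbb R$, then for every $X\ge\max(1,\Delta/t)$ we have $|E_t|\le288\,t\,\Lambda(k,X)\log^2(2X)$.*

*(b) In any metric space, $|E_t|\le288\,\beta k\,t\,\Lambda(k,\Delta)\log^2(2\Delta)$.*

*Proof:* Scale so that distinct points are at distance at least $1$ and $\operatorname{diam}P\le\Delta$. In case (b) put $X=\Delta$. Let $L=\log(2X)$ and $\eta=1/(6L)$, so that $U=72\beta L^2t$.

The set $Q_1=E_t$ is $k$-exposed. Let $y_1=|Q_1|/U$. As long as $y_i\ge2$, apply Lemma 4.4 to $Q_i$ and $y_i$ to get $q_i$ and $Q_{i+1}$, and set
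$$y_{i+1}=(1-3\eta)y_i/q_i.$$
Throughout, $|Q_i|\ge y_iU$, and $Q_i$ is $j$-exposed for $j=k-\sum_{l<i}(q_l-1)\ge1$.

Suppose that step $m$ is performed. Then $|Q_m|\ge2$, so
$$1\le\operatorname{diam}Q_m\le\Delta/(y_1\cdots y_{m-1}).$$
On the line we also have $\operatorname{diam}Q_m\ge|Q_m|/2\ge y_mt$. Therefore
$$y_1\cdots y_m\le X\ \text{ in case (a)},\qquad y_1\cdots y_{m-1}\le X\ \text{ in case (b)}.\tag{4}$$
In both cases $m\le L$, so the process stops.

From now on, let $m$ be the total number of steps. If $m=0$, then $y_1<2$ and we are done. Otherwise $(1-3\eta)^m\ge1/2$, and
$$y_1=(1-3\eta)^{-(m-1)}q_1\cdots q_{m-1}\,y_m,\qquad 2\le y_m<\frac{2q_m}{1-3\eta}.$$

In case (a), let $q'_m=\min(q_m,\lfloor y_m\rfloor)$. Then $y_i\ge q_i\cdots q_{m-1}q_m'$ for $i\le m$. Multiplying these inequalities and using Eq. (4) shows that $(q_1,\dots,q_{m-1},q'_m)$ is admissible. Since $y_m\le2q_m'/(1-3\eta)$, we get $y_1\le4\Lambda(k,X)$.

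In case (b), multiply the inequalities $y_i\ge q_i\cdots q_{m-1}$ for $i<m$. By Eq. (4), $(q_1,\dots,q_{m-1})$ is admissible. Since $q_m\le k$, we get $y_1\le4k\Lambda(k,X)$.

Both claims follow from $|E_t|=y_1U$. ■

## 5 Coresets for weighted centers and lines

### 5.1 Arbitrary point sets

**Theorem 5.1** *Every set $P$ of $n$ real numbers has an $\varepsilon$-coreset for $\mathcal V_k$ of size $O\big((2^k/\varepsilon)\log(1+\varepsilon n/2^k)\big)$. It can be computed deterministically in $O(n\log n)$ time.*

*Proof:* **Construction.** Let $h=2^{k+5}$ and $T=\lceil48/\varepsilon\rceil$. Repeatedly take the guard set of the remaining points, pad it with remaining points to size $h$, and remove it. This partitions $P$ into *layers*, of which only the last may have fewer than $h$ points.

Group the layers, in order, into blocks $B_0,\dots,B_J$. The block $B_j$ has $2^jT$ layers, except that the last block may have fewer. Let $\mathcal S$ be the union over $j$ of a $2^j$-thinning of $B_j$.

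**Correctness.** The block $B_0$ is kept exactly. For $j\ge1$, every layer $H$ of $B_{j-1}$ contains the guard set of a superset of $B_j$. So $\operatorname{var}(f,B_j)\le24f(H)$ by Lemma 4.1. Average over the layers of $B_{j-1}$ and apply Lemma 3.1(i):
$$|f(\mathcal S)-f(P)|\le\sum_{j=1}^J2^j\cdot\frac{24f(B_{j-1})}{2^{j-1}T}\le\varepsilon f(P).$$

**Size.** Each block contributes at most $hT$ points, and $(2^J-1)hT<n$. Thus
$$|\mathcal S|\le\min\Big(n,\ hT\Big(1+\log\Big(1+\frac n{hT}\Big)\Big)\Big),$$
which is the stated bound, since $hT=\Theta(2^k/\varepsilon)$.

**Running time.** Keep the remaining points in a balanced search tree. The tree of Lemma 4.1 has at most $2|H|$ nodes, and each needs $O(1)$ searches. So the cost is $O(\log n)$ per removed point. ■

#### 5.1.1 A lower bound

Har-Peled [Har06] used a geometric sequence to get the factor $\varepsilon^{-1}\log n$, and a Cantor-like set to get the factor $2^k$. We place a copy of the first at every point of the second, so that the two bounds multiply.

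**Theorem 5.2** *For all $k\ge2$ and $n\ge1$, there is a set of at most $n$ real numbers for which every $\varepsilon$-coreset for $\mathcal F_{kwc}$ has size $\Omega\big((2^k/\varepsilon)\log(1+\varepsilon n/2^k)\big)$.*

*Proof:* Let $e=\min(k-2,\lfloor\log n\rfloor)$ and $s=\lfloor n/2^e\rfloor$, and let $\delta>0$ be small. For $a\in\{0,1\}^e$ put $o_a=\sum_{l=1}^ea_l\delta^l$. The set $P$ consists of the points $x_{a,i}=o_a+\delta^{e+i}$, for all $a$ and $1\le i\le s$.

Define $f_{a,i}$ by the following $e+2\le k$ centers:

- the center $1$, with weight $1$;
- the center $o_a$, with weight $\delta^{-e-i}$;
- for $l=1,\dots,e$, the center $c_l=\sum_{l'<l}a_{l'}\delta^{l'}+(1-a_l)\delta^l$, with weight $\delta^{-l}$.

Let $\delta\to0$. If $b$ first differs from $a$ in position $l$, the value given by $c_l$ at $x_{b,j}$ tends to $0$. At $x_{a,j}$, the center $o_a$ gives the value $\delta^{j-i}$, and the values given by all other centers tend to $1$. So on $P$ the function $f_{a,i}$ tends to the indicator of $\{x_{a,1},\dots,x_{a,i}\}$.

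For small $\delta$, the function $|x-1|$ shows that every $\varepsilon$-coreset has total weight at most $2n$. We can therefore fix $\delta$ so that every $\varepsilon$-coreset satisfies
$$|W_{a,i}-i|\le2\varepsilon i\quad\text{for all }a\text{ and }0\le i\le s,$$
where $W_{a,i}$ is its weight on $\{x_{a,1},\dots,x_{a,i}\}$.

Let $i_0=0$ and $i_{r+1}=\lfloor(1+8\varepsilon)i_r\rfloor+1$, and let $R\ge1$ be the last index with $i_R\le s$. Since $(1-2\varepsilon)(1+8\varepsilon)\ge1+2\varepsilon$, we have $W_{a,i_0}<\dots<W_{a,i_R}$. So the coreset has at least $2^eR$ points.

By induction, $1+8\varepsilon i_r\le(1+8\varepsilon)^r$. As $i_{R+1}>s$, this gives $R=\Omega(\varepsilon^{-1}\log(1+\varepsilon s))$, which proves the claim when $e=k-2$. Otherwise $2^e>n/2$, which suffices because the claimed bound is $O(n)$. ■

### 5.2 Point sets of bounded spread

In this subsection $\Delta\ge k/\varepsilon$, and
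$$X=\varepsilon\Delta/k,\qquad L=\log(2X),\qquad\Lambda=\Lambda(k,X).$$
A set of spread less than $k/\varepsilon$ has only $O(k/\varepsilon)$ points to begin with.

**Theorem 5.3** *Every set $P\subseteq\mathbb R$ of spread at most $\Delta$ has an $\varepsilon$-coreset for $\mathcal V_k$ of size $O\big((k/\varepsilon)\Lambda L^4\big)$. It can be computed deterministically in polynomial time.*

*Proof:* **Construction.** Let $t_0=k/\varepsilon$. Put $P_0=\{p\mid\tau(p)<t_0\}$, and for $j\ge1$ put
$$P_j=\{p\mid2^{j-1}t_0\le\tau(p)<2^jt_0\}.$$
Since $\tau(p)\le n\le\Delta+1<2^Lt_0$, only the indices $j\le\lceil L\rceil\le2L$ occur. Keep $P_0$ with unit weights. For $j\ge1$, take a $t_j$-thinning of $P_j$, where $t_j=\lceil2^j/(8L)\rceil$. By Remark 3.4, this takes polynomial time.

**Correctness.** By Lemmas 3.1 and 3.3, the error on $P_j$ is at most
$$(t_j-1)\cdot2k\cdot\frac{f(P)}{2^{j-1}t_0}\le\frac{\varepsilon}{2L}f(P).$$
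The total error is therefore at most $\varepsilon f(P)$.

**Size.** Theorem 4.5(a) gives $|P_j|\le288\cdot2^jt_0\Lambda L^2$. So each of the $O(L)$ classes contributes $O(t_0\Lambda L^3)$ points. ■

#### 5.2.1 A lower bound

**Theorem 5.4** *For $k\ge2$, there is a set of integers in $[0,\Delta)$ for which every $\varepsilon$-coreset for $\mathcal F_{kwc}$ has size $\Omega\big((k/\varepsilon)\Lambda/L^2\big)$.*

*Proof:* **Reserving centers.** Take a sequence attaining $\Lambda$, with all entries at least $2$. Its length is less than $L$. Call $k-\sum_i(q_i-1)$ the *slack* of a sequence. Perform the following operation twice, stopping if the sequence is empty: replace a largest entry $q$ by $\lfloor q/2\rfloor$, and delete it if it becomes $1$.

Each operation preserves admissibility and divides the product by at most $3$. It raises the slack by $\lceil q/2\rceil\ge\max\big(1,\sum_i(q_i-1)/(2L)\big)$. An empty sequence has slack $k$. So we end with an admissible sequence $(q_1,\dots,q_m)$ with product $N\ge\Lambda/9$ and slack at least $\max(2,k/(2L))$.

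Write the slack as $a+1$. Then $a\ge\max(1,k/(4L))$. Let $s=\lfloor a/(4\varepsilon)\rfloor$, so that $s\ge1$ and $k/(32\varepsilon L)\le s\le k/\varepsilon$.

**Construction.** Let $N_i=q_i\cdots q_m$ and $N_{m+1}=1$. Define $D_{m+1}=s$ and $D_i=N_iD_{i+1}$. Then
$$D_1=s\prod_iq_i^{\,i}\le sX\le\Delta.$$
We build a tree of half-open intervals, in which the intervals of level $i$ have length $D_i$. The root is $[0,D_1)$. An interval of level $i\le m$ has $q_i$ children. They start at offsets $0,G_i,\dots,(q_i-1)G_i$ from its left endpoint, where
$$G_i=D_i/q_i=N_{i+1}D_{i+1}.$$
There are $N$ leaves. We identify each leaf with the $s$ integers that it contains.

For a leaf $B$, define a function $f_B$ as follows. For each $i\le m$, let $A$ be the interval of level $i+1$ that contains $B$. A sibling $A'$ of $A$ is a translate of $A$ by $\pm lG_i$, for some $1\le l<q_i$. Put a center of weight $2/(lG_i)$ at the midpoint of each such $A'$. This center gives a value of at least $1$ on $A$. It gives a value of at most $1/(lN_{i+1})$ at each of the $sN_{i+1}$ leaf points in $A'$. Finally, add the center $-4D_1$ with weight $1/(4D_1)$, whose values on $[0,D_1)$ lie in $[1,5/4]$.

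The function $f_B$ uses $k-a$ centers, and $1\le f_B\le5/4$ on $B$. Since $1/l\le\log(1+1/l)$, its sum over all the other leaves is at most
$$\sum_{i=1}^m2s\sum_{l=1}^{q_i-1}\frac1l\le2s\log N\le2sL.$$

Choose each leaf independently with probability $1/(16L)$. Call a chosen leaf $B$ *good* if the sum of $f_B$ over the other chosen leaves is at most $s/4$. By Markov's inequality, a chosen leaf is good with probability at least $1/2$. So some outcome has at least $N/(32L)$ good leaves. Let $P$ be their union. Then $f_B(P)\le3s/2$ for every leaf $B\subseteq P$.

**Size.** Let $\mathcal S$ be an $\varepsilon$-coreset of $P$, let $B\subseteq P$ be a leaf, and let $Z\subseteq B\setminus\mathcal S$ have at most $a$ points. Add to $f_B$ a center of weight $2$ at every point of $Z$. The resulting function $f'\in\mathcal F_{kwc}$ vanishes on $Z$ and equals $f_B$ on $P\setminus Z$. In particular $f'(\mathcal S)=f_B(\mathcal S)$, so
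$$|Z|\le f_B(P)-f'(P)\le2\varepsilon f_B(P)\le3\varepsilon s<a.$$
It follows that $|B\setminus\mathcal S|<a$. We may then take $Z=B\setminus\mathcal S$, which gives $|B\setminus\mathcal S|\le3\varepsilon s\le3s/4$. Hence
$$|\mathcal S|\ge\frac s4\cdot\frac N{32L}=\Omega\Big(\frac{k\Lambda}{\varepsilon L^2}\Big).\qquad■$$

Substituting Lemma 2.2(iii) and (iv) into the last two theorems gives explicit bounds.

**Corollary 5.5** *Let $k\ge2$, and let $S$ be the worst-case optimal size of an $\varepsilon$-coreset for sets of spread at most $\Delta$. The following hold for each of $\mathcal F_{kwc}$, $\mathcal F_{k\text{-lines}}$ and $\mathcal V_k$.*

*(i) If $\varepsilon$ is fixed, $\Delta\to\infty$, $k/\sqrt{\log\Delta}\to\infty$ and $k=\Delta^{o(1)}$, then*
$$\log S=(1+o(1))\sqrt{2\log\Delta\cdot\log\frac{k}{\sqrt{\log\Delta}}}.$$

*(ii) If $m$ is fixed and $k^{m(m-1)/2}\le X<k^{m(m+1)/2}$, then $S=(k/\varepsilon)^{1-1/m}\,k^{(m-1)/2}\,\Delta^{1/m}$, up to a factor polylogarithmic in $\Delta$.*

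As $\Delta$ grows, the optimal size thus passes through the values $\Delta$, then $k\sqrt{\Delta/\varepsilon}$, then $k^{5/3}\varepsilon^{-2/3}\Delta^{1/3}$, and so on.

**Remark 5.6** The set giving the lower bound $2^k$ in [Har06] has spread $2^{\Theta(k^2)}$. No much smaller spread would do. By Lemma 2.2(iii) and Theorem 5.3, sets of spread $2^{o(k^2)}$ have coresets of size $2^{o(k)}/\varepsilon$.

## 6 Applications

The *sensitivity* [LS10] of $p\in P$ for a family of functions is $\sigma(p)=\sup f(p)/f(P)$, taken over the functions with $f(P)>0$. The *total sensitivity* is $\sum_{p\in P}\sigma(p)$. Reducing $k$-line clustering to one dimension by projection is an idea from [FFS06, VX12b]. Here we must also make sure that the projection does not blow up the spread.

**Lemma 6.1** *Let $P$ be a set of $n\ge2$ points of spread at most $\Delta$, and let $A=k\,\Lambda(k,\Delta)\log^2(2\Delta)$.*

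*(a) In any metric space, the total sensitivity for $\mathcal V_k$ is $O(A\log^2n)$.*

*(b) In $\mathbb R^d$, the total sensitivity for the distance to the nearest of $k$ lines is $O(A\log n)$.*

*Proof:* Let $Q_t=\{p\mid\sigma(p)>1/t\}$. If $|Q_t|\le Bt$ for all $t\ge1$, then the total sensitivity is at most $\int_0^1\min(n,B/u)\,du\le1+B\ln n$. So (a) follows from Lemma 3.3 and Theorem 4.5(b). For (b), we show that $|Q_t|=O(At)$. Assume that $Q_t$ is nonempty.

For each $p\in Q_t$, fix $k$ lines whose distance function $f_p$ satisfies $f_p(P)<tf_p(p)$. Sample the points of $Q_t$ independently with probability $1/(16t)$. Keep a sampled point $p$ if the sum of $f_p$ over the other sampled points is at most $f_p(p)/8$. By Markov's inequality, a sampled point is kept with probability at least $1/2$. So there is a set $Q'\subseteq Q_t$ with
$$|Q'|\ge\frac{|Q_t|}{32t},\qquad f_p(Q'\setminus\{p\})\le\frac{f_p(p)}8\quad\text{for all }p\in Q'.$$

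Let $p_0\in Q'$ minimize $f_p(p)$, and put $r=f_{p_0}(p_0)>0$. One of the lines of $f_{p_0}$ is a nearest line for a set $Q''\subseteq Q'\setminus\{p_0\}$ of at least $(|Q'|-1)/k$ points. Let $x\mapsto\bar x$ be the projection onto this line, and let $\bar Q$ be the image of $Q''$. The points of $Q''$ move by at most $r/8$ in total.

Each $f_p$ is $1$-Lipschitz. So distinct $p,x\in Q''$ satisfy $\|p-x\|\ge f_p(p)-f_p(x)\ge7r/8$, and therefore
$$\|\bar p-\bar x\|\ge\|p-x\|-r/8\ge\tfrac67\|p-x\|.$$
Hence $|\bar Q|=|Q''|$, and $\bar Q$ has spread at most $7\Delta/6$.

For $p\in Q''$ we also have $f_p(\bar p)\ge\frac78f_p(p)$ and $f_p(\bar Q)\le\frac{10}8f_p(p)$. The restriction of $f_p$ to the line belongs to $\mathcal V_k$. By Lemma 3.3, every point of $\bar Q$ has shelter at most $10/7<2$, computed within $\bar Q$ on that line. Theorem 4.5(a), with $t=2$ and $X=\Delta$, gives $|Q''|\le576A/k$. Thus $|Q_t|\le32t(1+576A)$. ■

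We use the sampling theorem of [FL11, BFL+16], in the form of [FSS20, Theorem 31]. Suppose that the total sensitivity is at most $\mathfrak S$, where $\mathfrak S\ge2$. Suppose also that, for every positive function $\mu$ on $P$, the sets $\{p\mid\mu(p)f(p)\ge u\}$, over all $f$ and $u$, have VC dimension at most $v$. Then there is an $\varepsilon$-coreset of size $O(\varepsilon^{-2}v\,\mathfrak S\log\mathfrak S)$.

**Theorem 6.2** *Let $P\subseteq\mathbb R^d$ be a set of $n\ge2$ points of spread at most $\Delta$. Both for $k$-line median clustering and for $k$ weighted centers, $P$ has an $\varepsilon$-coreset of size*
$$O\Big(\frac{dk^2}{\varepsilon^2}\,\Lambda(k,\Delta)\log^6(n\Delta)\Big).$$
*In particular, the size is $n^{o(1)}d/\varepsilon^2$ if $\Delta=n^{O(1)}$ and $k=n^{o(1)}$.*

*Proof:* We may assume $k\le n$, since otherwise $P$ itself will do. For $k$ lines, $v=O(dk\log2k)$ by [FSS20]. For weighted centers, the map $p\mapsto(p,\|p\|^2,\mu(p)^{-2})$ turns each of the sets above into an intersection of $k$ halfspaces in $\mathbb R^{d+2}$. So again $v=O(dk\log2k)$ [BEHW89]. Now apply the sampling theorem with Lemma 6.1, noting that we may take $\mathfrak S\le n$. The last claim follows from Lemma 2.2(ii). ■

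**Remark 6.3** Theorem 5.4 applies to both problems for every $d\ge2$, by placing its points on a coordinate axis. A center $c$ of weight $\omega\le1$ is realized by a line crossing the axis at $c$ at angle $\arcsin\omega$. For fixed $d$ we have $\log n=O(\log2\Delta)$. So the formula of Corollary 5.5(i), including its leading constant, holds for both problems in every fixed dimension $d\ge2$.

## 7 Conclusions

The worst-case answer to Problem 1.1 for $k\ge2$ is now known up to a constant factor. On inputs of polynomial spread, coresets remain small far beyond $k=\log n$, and Eq. (1) describes their size.

Theorems 5.3 and 5.4 still differ by a factor of $O(L^6)$. In $\mathbb R^d$, we have not determined the polynomial factors in $k$, $d$ and $1/\varepsilon$. Finally, our results concern the size of coresets. They do not settle the algorithmic question of [Har06], namely how fast one can cluster with $k=\Omega(\log n)$ lines.
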